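# Barriers between contraction trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a local search over contraction trees may be forced to climb. For every tensor network without hyperedges, with arbitrary bond dimensions, any two contraction trees are joined by rotations along which the vertex congestion exceeds that of the worse endpoint by at most half the optimal vertex congestion. In particular, any two optimal trees are joined through trees within a factor $3/2$ of optimal. Grids show that the coefficient one half cannot be improved, even if a move may rearrange any fixed number of subtrees. We do not obtain a polynomial bound on the number of rotations.

## 1 Introduction

The cost of contracting a tensor network depends heavily on the order of the contractions. Markov and Shi [9] related the best exponent to the treewidth of the line graph. O'Gorman [10] expressed the cost directly in terms of *contraction trees*, using Bienstock's notion of congestion [3]. The tensors sit at the leaves of a binary tree, and each wire follows the path between its two ends. A node's *congestion* is the sum of the base-two logarithms of the bond dimensions passing through it, and a node of congestion $k$ takes time $2^k$. We write $\mathrm{vc}(T)$ for the largest congestion of a node of $T$, and $\mathrm{vc}(G)$ for its minimum over the contraction trees of a network $G$.

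Good trees are often found by local search. Simulated annealing uses *rotations*, which replace $(AB)C$ by $A(BC)$ [7]. Other optimizers rebuild a small part of the tree at a time [6, 15]. Rotations connect all contraction trees, but the way from one good tree to another may lead through bad ones. We ask how bad the intermediate trees have to be.

We know of no earlier treatment of this question. The closest result, due to Arrighi, Fernau, de Oliveira Oliveira and Wolf [1], concerns linear orders: two vertex orders of cutwidth at most $k$ are joined by adjacent swaps through orders of cutwidth at most $2k$, and likewise for pathwidth. The analogous bound for trees, $\mathrm{vc}(T)+\mathrm{vc}(T')$, follows from Lemma 3 below. Our two main theorems give the sharp bound.

**Theorem 1.** *Let $G$ be a tensor network without hyperedges, with arbitrary bond dimensions. Any two contraction trees $T,T'$ of $G$ are joined by a sequence of rotations in which every tree has vertex congestion at most*
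$$\max\{\mathrm{vc}(T),\mathrm{vc}(T')\}+\tfrac12\,\mathrm{vc}(G).$$

An *$m$-move* deletes a connected set of at most $m-2$ internal nodes and reassembles the remaining subtrees, at most $m$ of them, in any way. A rotation is a $4$-move.

**Theorem 2.** *Let $G$ be the grid with $a$ rows and $b$ columns, $2\le a\le b$, and bond dimension two. Let $T_{\rm row}$ and $T_{\rm col}$ absorb its tensors one at a time, row by row and column by column respectively. Then*
$$\mathrm{vc}(T_{\rm row})\le b+3,\qquad \mathrm{vc}(G)\le \mathrm{vc}(T_{\rm col})\le a+3.$$
*If $4\le m\le 2+2b/a$, then every sequence of $m$-moves from $T_{\rm row}$ to $T_{\rm col}$, or to any tree of vertex congestion less than $b$, contains a tree of vertex congestion at least $b+a/2$.*

Thus Theorem 1 is tight up to an additive constant on every grid. Square grids have two trees of congestion about $a$ separated by a barrier at $3a/2$. Long grids have traps of depth about $\mathrm{vc}(G)/2$ arbitrarily far above the optimum. Conversely, no trap in any network without hyperedges is deeper than $\mathrm{vc}(G)/2$.

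The proof of Theorem 1 improves a given tree, using an optimal tree as a guide. Our uncrossing step adapts Bellenbaum and Diestel's proof [2] of Thomas's theorem on lean tree decompositions [14]. Improving a decomposition by gluing restricted copies of it is also the method of [4, 8], and we orient small cuts in the manner of a tangle [11]. The additional task here is to control every intermediate tree. For this we root two trees simultaneously by a fixed-point argument, in the spirit of Rubinstein and Scharlemann's comparison of two sweepouts [13].

Section 2 fixes notation, and Section 3 develops the operations we use. Section 4 proves both theorems. Section 5 treats open legs, total time and simulated annealing, and Section 6 lists open questions. Appendix A proves a lemma about nine subtrees.

## 2 Background

### 2.1 Networks and congestion

Only the weighted graph of a network matters here. It has a vertex set $V$ of size $n\ge3$. Each *wire* $e$ joins two distinct vertices and has weight $w(e)\ge0$, the logarithm of its bond dimension. We allow all nonnegative real weights. The words *node* and *edge* are reserved for trees.

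A wire *touches* a set $S\subseteq V$ if it has an end in $S$, and lies *inside* $S$ if it has both ends there. Let $\partial S$ be the set of wires with exactly one end in $S$, and put $f(S)=w(\partial S)$. For disjoint sets $A,B$, let $w(A,B)$ be the weight of the wires between them. The function $f$ is submodular:
$$f(A\cap B)+f(A\cup B)\le f(A)+f(B).$$

A *plan* is a tree whose leaves are labelled by disjoint sets, possibly empty, with union $V$. Its nodes may have any degree. Deleting an edge divides $V$ into two *sides*, and deleting an internal node divides $V$ into *branches*. Each node and edge has a *bag*:

- The bag $\beta(u)$ of an internal node consists of the wires with ends in different branches.
- The bag of a leaf labelled $P$ is $\partial P$.
- The bag of an edge with side $X$ is $\partial X$. It is contained in the bags of both ends.

The congestion is the weight of the bag, written $\mathrm{con}(u)$ for a node $u$. At an internal node,
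$$\mathrm{con}(u)=\tfrac12\sum_{X\text{ a branch at }u}f(X).\tag{1}$$
A *contraction tree* is a plan whose labels are singletons and whose internal nodes have degree three.

### 2.2 Rotations and refinements

An edge between two internal nodes of a contraction tree groups four subtrees into two pairs. A rotation changes this pairing. Rotations connect all binary trees on a given set of leaves [12].

A plan is *full* if each label has at most one vertex. To *refine* a full plan, prune the subtrees carrying no vertices, suppress nodes of degree two, and replace each node of degree greater than three by a binary tree. The result is a contraction tree, and each of its bags is contained in the bag of the node it came from. Any two refinements of a plan are joined by rotations through refinements of that plan.

Fix a *ceiling* $\Lambda$. A full plan is *admissible* if all its congestions are at most $\Lambda$. Two admissible plans are *equivalent* if their refinements are joined by rotations through admissible trees. The following operations preserve equivalence:

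- subdividing an edge;
- contracting an edge between internal nodes, provided the result is admissible;
- replacing a rooted subtree on a set $Z$ by an equivalent one.

In the last operation, $V\setminus Z$ is regarded as one additional vertex attached at the root.

## 3 Operations on plans

### 3.1 Interleaving

Let $T$ be a full plan rooted at an internal node $x$, and let $U$ be a plan rooted at an internal node $y$. Write $X_u$ and $Y_v$ for the vertex sets carried by the subtrees at $u\in T$ and $v\in U$. In particular, $X_x=Y_y=V$. Define
$$B(u,v)=\{e\in\beta(u)\cup\beta(v): e\text{ touches }X_u\cap Y_v\}.$$
Let $U[T]$ be the full plan obtained from $U$ by replacing each leaf, with label $P$, by a copy of the rooted tree $T$ carrying only the vertices of $P$.

Call the branches at $x$ *rows*, the branches at $y$ *columns*, and their intersections *cells*. Given a rooted tree on each cell, the *row plan* joins the cells of each row at a node, and joins these nodes at a central node. The *column plan* is defined symmetrically.

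**Lemma 3.** *Suppose that $\mathrm{con}(x),\mathrm{con}(y)\le\Lambda$ and that $w(B(u,v))\le\Lambda$ for all $(u,v)\ne(x,y)$. Then there are trees on the cells for which $T$ is equivalent to the row plan and $U[T]$ is equivalent to the column plan. If also $w(B(x,y))\le\Lambda$, then $T$ and $U[T]$ are equivalent.*

*Proof.* Let $A(u,v)$ be the subtree of $T$ at $u$, carrying only the vertices in $Y_v$. Let $D(u,v)$ be the subtree of $U$ at $v$, with each leaf $v'$ replaced by $A(u,v')$. Both carry $X_u\cap Y_v$, and the bag at the top of either is contained in $B(u,v)$. It follows that all these trees are admissible. Note that $A(x,y)=T$ and $D(x,y)=U[T]$.

We show, by induction from the leaves, that $A(u,v)$ and $D(u,v)$ are equivalent for $(u,v)\ne(x,y)$. If $v$ is a leaf, they are equal. If $u$ is a leaf, they carry at most one vertex. Otherwise let $u_i$ and $v_j$ range over the children of $u$ and $v$.

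The subtrees just below the top of $A(u,v)$ are the $A(u_i,v)$. Replacing each by $D(u_i,v)$ gives the trees $D(u_i,v_j)$ grouped by $i$.

The subtrees just below the top of $D(u,v)$ are the $D(u,v_j)$. Replace each by $A(u,v_j)$, and then replace each $A(u_i,v_j)$ by $D(u_i,v_j)$. This gives the same trees grouped by $j$.

Both groupings contract to a single node whose bag is contained in $B(u,v)$, so they are equivalent. For the pair $(x,y)$, only this last step needs the additional hypothesis. ∎

Taking $U=T'$ gives the bound $\mathrm{vc}(T)+\mathrm{vc}(T')$ from the introduction. Taking $U$ to have just two leaves lets us split a plan along a cut.

**Lemma 4.** *Let $S\subseteq V$, and let $T$ be a full plan with all congestions at most $\Lambda-f(S)$. Let $t,v$ be internal nodes. Take two copies of $T$, one carrying $S$ and one carrying $V\setminus S$, and join $t$ in the first to $v$ in the second. The resulting plan is equivalent to $T$.*

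*Proof.* Root $T$ at $t$, and let $U$ consist of a root with two leaves labelled $S$ and $V\setminus S$. Every set $B(u,\cdot)$ is contained in $\beta(u)\cup\partial S$, so Lemma 3 proves the case $v=t$.

Now slide the point of attachment in the second copy from $t$ to $v$, visiting nodes and midpoints of edges alternately. Every bag remains within the union of an original bag and $\partial S$. Consecutive plans differ by the contraction of an edge, so they are equivalent. ∎

The pair $(x,y)$ in Lemma 3 involves the whole of both bags. If neither bag is concentrated in one branch of the other tree, we can do better.

**Lemma 5.** *Let $0\le\theta\le k/2$. Consider a network whose nine vertices are the cells of a $3\times3$ array. Suppose that:*

- *the wires between different rows weigh at most $k$;*
- *the wires between different columns weigh at most $2\theta$;*
- *the wires inside each row weigh at most $\theta$;*
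- *the wires inside each column weigh at most $k/2$.*

*Then the row plan and the column plan are equivalent under the ceiling $k+\theta$.*

The proof is in Appendix A. In applications, an empty cell is represented by an isolated vertex. Deleting such a vertex turns each rotation into a rotation or a trivial step.

### 3.2 Collapsing

A set $S$ *overloads* a node $v$ if the wires of $\beta(v)$ touching $S$ weigh more than $f(S)$.

To *collapse $S$ onto $v$*, remove the vertices of $S$ from all labels and attach a new leaf labelled $S$ to $v$. If $v$ was a leaf labelled $P$, also move $P\setminus S$ to a new leaf attached to $v$. In either case, the wires of $\beta(v)$ touching $S$ are replaced by $\partial S$. So the congestion of $v$ decreases exactly when $S$ overloads $v$. The new leaves have congestion at most the new congestion of $v$.

The next lemma is a weighted form of the minimum-separator argument in [2].

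**Lemma 6.** *Let $v$ and $t$ be nodes of two plans, possibly the same plan. Suppose that $N$ overloads $v$ and $V\setminus N$ overloads $t$. Then there is a set $S$ with $f(S)\le f(N)$ such that:*

1. *$S$ overloads $v$, and $V\setminus S$ overloads $t$;*
2. *neither collapsing $S$ onto $v$ nor collapsing $V\setminus S$ onto $t$ increases the congestion of any existing node or edge.*

*Proof.* Let $F_1$ be the wires of $\beta(v)$ touching $N$, and let $F_2$ be the wires of $\beta(t)$ touching $V\setminus N$. Choose $S$ to minimize
$$\psi(S)=f(S)+w(\text{wires of }F_1\text{ inside }V\setminus S)+w(\text{wires of }F_2\text{ inside }S).$$
Then $f(S)\le\psi(S)\le\psi(N)=f(N)<w(F_1)$. The wires of $F_1$ touching $S$ weigh at least $w(F_1)-\psi(S)+f(S)>f(S)$, so $S$ overloads $v$.

Take any edge of the plan containing $v$, and let $W$ be its side facing away from $v$. No wire of $F_1$ lies inside $W$. When $S$ is replaced by $S\setminus W$, the wires between $S\cap W$ and $W\setminus S$ therefore stop contributing to $\psi$. The only wires that can start contributing are those between $S\cap W$ and $S\setminus W$. Minimality gives
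$$w(S\cap W,W\setminus S)\le w(S\cap W,S\setminus W).$$
Consequently,
$$f(W\setminus S)=f(W)-w(S\cap W,V\setminus W)+w(S\cap W,W\setminus S)\le f(W).$$
So collapsing $S$ onto $v$ increases no edge congestion. The same follows for leaves other than $v$ and, by (1), for internal nodes other than $v$. The assertions about $t$ are symmetric. ∎

## 4 Barriers between contraction trees

We begin with the grids, and then show that no network has a higher barrier.

### 4.1 Grids

*Proof of Theorem 2.* When $T_{\rm row}$ absorbs a vertex, the bag contains at most the four wires at that vertex and one wire from every other column. Thus $\mathrm{vc}(T_{\rm row})\le b+3$, and similarly $\mathrm{vc}(T_{\rm col})\le a+3$.

Call a node or edge *long* if its bag contains a wire from every column. The tree $T_{\rm row}$ has a long node. The tree $T_{\rm col}$ has none, and neither does any tree of vertex congestion less than $b$.

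Consider the last tree in the sequence that has a long node. The next move changes at most $m-2$ node bags, so this tree has at most $2b/a$ long nodes. Suppose that all its congestions are less than $b+a/2$.

Let $L$ be a maximal set of long nodes connected by long edges. In each bag of $L$, fewer than $a/2$ columns contribute more than one wire. Since $|L|\le2b/a$, some column contributes exactly one wire to every bag of $L$. It is the same wire throughout, because the edges joining the nodes of $L$ are long.

Deleting this wire leaves two segments of the column, one with at least $a/2$ vertices. That segment lies in a single subtree hanging from $L$. Let $A$ be the vertex set of this subtree, and let $u\in L$ be its point of attachment.

No leaf is long, so maximality of $L$ shows that the edge from $u$ towards $A$ is not long. Some column therefore has no wire in $\partial A$. It does not lie inside $A$, since $u$ is long, so it is disjoint from $A$.

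At least $a/2$ rows now meet both $A$ and its complement. Each contributes a wire to $\partial A\subseteq\beta(u)$. Together with a wire from each column, this gives $\mathrm{con}(u)\ge b+a/2$, a contradiction. ∎

### 4.2 General networks

The main step is to leave a suboptimal tree for a better one.

**Proposition 7.** *Suppose that a contraction tree $T$ has exactly one node $t$ of maximum congestion $k$, and that $k>\mathrm{vc}(G)$. Under the ceiling $k+\mathrm{vc}(G)/2$, it is equivalent to a tree of vertex congestion less than $k$.*

Put $\theta=\mathrm{vc}(G)/2$ and $\Lambda=k+\theta$. Then $0<2\theta<k$, and every vertex has weighted degree at most $2\theta$. Until the proposition is proved, we assume for contradiction that no such better tree is equivalent to $T$.

A set $N$ is *thin* if $f(N)<\theta$, and an edge is thin if its sides are. The *core* of $T$ consists of the internal nodes reachable from $t$ without crossing a thin edge.

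**Lemma 8.** *We may assume that there is no thin set $N$ such that $N$ overloads a core node and $V\setminus N$ overloads $t$.*

*Proof.* We pass through equivalent full plans in which $t$ has degree three and congestion $k$, and every other node has smaller congestion.

Suppose that $N$ and a core node $v$ violate the assertion. Take the thin set $S$ from Lemma 6 and apply Lemma 4. The copy carrying $S$ has the congestions obtained by collapsing $V\setminus S$ onto $t$, so they are all less than $k$. The other copy has the congestions obtained by collapsing $S$ onto $v$. In that copy $t$ must still have congestion $k$, since otherwise a refinement would be a better tree. In particular, $v\ne t$. We keep this copy of $t$ as the distinguished node.

The edge joining the copies is thin, and thin edges remain thin. Hence no node enters the core, no congestion in the core increases, and the congestion of $v$ decreases. Congestions take finitely many values, so repeating the operation terminates.

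Finally, refine the plan. All three branches at $t$ are nonempty, since otherwise its bag would be contained in a neighbor's bag. Thus $t$ survives as the unique node of congestion $k$. Every core bag of the refinement is contained in a core bag of the plan, so the assertion still holds. ∎

Fix this tree $T$. Call a set *small* if it is thin and does not overload $t$. Small sets have the following properties.

- **(S1)** Two small sets cannot together touch every wire of $\beta(t)$. Each touches weight less than $\theta$, and $2\theta<k$.
- **(S2)** If $N$ is thin, then $N$ or $V\setminus N$ is small, by Lemma 8 applied to the core node $t$. Together with (S1), this shows that every thin subset of a small set is small.
- **(S3)** The complement of a small set overloads $t$, since it touches weight more than $k-\theta>\theta$ of $\beta(t)$. By Lemma 8, no small set overloads a core node.

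Next we prepare the guide. The operations on it need not be realized by rotations.

**Lemma 9.** *There is a plan $U$ with at least three leaves and all internal degrees three such that:*

- *every congestion is at most $2\theta$;*
- *every label is a singleton or a nonempty small set;*
- *no small set overloads any node, including a leaf.*

*Proof.* Start with an optimal contraction tree. If a small set overloads a node $v$, apply Lemma 6 to $v$ and $t$, using (S3), and collapse the resulting set $S$ onto $v$.

The set $S$ is thin and its complement overloads $t$, so $S$ is small. Each small label $P$ becomes $P\setminus S$, which is still thin and hence small. One congestion value is replaced by at most three smaller ones, and no other value increases. List the number of nodes of each possible congestion, from the largest value down. This vector decreases lexicographically, so the process terminates.

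There are at least three nonempty labels. Otherwise, since $n\ge3$, the small labels would together touch every wire, contrary to (S1). Now refine the plan, treating each nonempty label as one vertex. This only replaces bags by subsets. ∎

A *position* in $T$ or $U$ is an internal node or the midpoint of an edge. A midpoint has two branches and the bag of its edge. A *core position* of $T$ is a core node or the midpoint of an edge between two core nodes. By (S3) and Lemma 9:

- **(S4)** A small set touches weight less than $\theta$ in the bag of any core position of $T$, and in any bag of $U$.

A side of a tree is *below* a position if it is contained in one branch at that position. A position $x$ of $T$ *points to* a set if the wires of $\beta(x)$ inside that set weigh more than $k/2$. A position $y$ of $U$ *points to* a set if the wires of $\beta(y)$ inside it weigh more than $\theta$. No position points to two disjoint sets.

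Every wire in a position's bag has an end outside any given side below that position. So (S4) gives:

- **(S5)** If a core position $x$ points to $Y$ and $X$ is below $x$, then $Y\setminus X$ is contained in no small set. If a position $y$ of $U$ points to $X$ and $Y$ is below $y$, then $X\setminus Y$ is contained in no small set.

Finally, call a pair $(X,Y)$ of a side of $T$ and a side of $U$ *blocking* if $|Y|\ge2$, the set $V\setminus(X\cup Y)$ is small, and $X\cap Y$ is contained in no small set.

**Lemma 10.** *There are a core position $x$ of $T$ and a position $y$ of $U$ such that:*

- *(a) $y$ points to no branch at $x$;*
- *(b) $x$ points to no branch at $y$;*
- *(c) no blocking pair $(X,Y)$ has $X$ below $x$ and $Y$ below $y$.*

*Proof.* For a core position $x$, let $Q(x)$ be the set of positions $y$ satisfying (b) and (c). Call a side $Y$ of $U$ *required* if $x$ points to it, or if $(X,Y)$ is blocking for some $X$ below $x$. Then $Q(x)$ is the intersection, over required sides $Y$, of the sets
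$$Q_Y=\{y:Y\text{ is not below }y\}.$$

A required side is neither a singleton nor a small set, so it is not a single label. The set $Q_Y$ is the subtree of positions lying strictly on the $Y$ side of the midpoint of the edge defining $Y$. If two required sides intersect, they share a label, and their subtrees share the midpoint of the edge at that leaf.

A side $Y_1$ to which $x$ points intersects every required side $Y_2$. This is clear if $x$ also points to $Y_2$. If instead $(X,Y_2)$ is blocking with $X$ below $x$, then disjointness would put $Y_1\setminus X$ inside the small set $V\setminus(X\cup Y_2)$, contrary to (S5).

Pairwise intersecting subtrees have a common point. Thus $Q(x)$ is a nonempty subtree whenever the sets $Q_Y$ arising from blocking pairs intersect pairwise. In particular, this holds if some position satisfies (c).

We first show that $Q(t)\ne\emptyset$. Suppose that $(X_1,Y_1)$ and $(X_2,Y_2)$ are blocking, with $X_1,X_2$ below $t$ and $Y_1\cap Y_2=\emptyset$. Put $N_i=V\setminus(X_i\cup Y_i)$. If $X_1$ and $X_2$ lie in different branches at $t$, then $X_2\cap Y_2\subseteq N_1$, contrary to the definition of blocking. If they lie in the same branch, then $N_1\cup N_2$ contains the other two branches and touches all of $\beta(t)$, contrary to (S1).

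Now suppose that the lemma fails, and let $x$ be a core position with $Q(x)\ne\emptyset$. Each $y\in Q(x)$ points to a branch at $x$. The bags of adjacent positions are nested, and $Q(x)$ is connected, so all its members point to the same branch $X$. Call this branch the *direction* of $x$.

Let $x'$ be the next node or midpoint in that direction. The set $X$ is neither a singleton nor, by (S4), small. A thin edge at a core node leads away from $t$. Its far side lies in one branch at $t$, and is therefore small. It follows that $x'$ is again a core position. We claim that $Q(x')\ne\emptyset$ and that the direction of $x'$ is not back towards $x$.

*Suppose $x$ is a node.* Then $\beta(x')\subseteq\beta(x)$, and the only side below $x'$ but not below $x$ is $V\setminus X$. Let $y\in Q(x)$. A blocking pair $(V\setminus X,Y)$ with $Y$ below $y$ would make $X\setminus Y$ small, contrary to (S5). Hence $Q(x)\subseteq Q(x')$, and the direction of $x'$ is still $X$.

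*Suppose $x$ is a midpoint.* Every side below $x'$ is below $x$. Members of $Q(x)$ therefore satisfy (c) for $x'$, so $Q(x')\ne\emptyset$. If the direction of $x'$ were back towards $x$, the previous case would give $Q(x')\subseteq Q(x)$. Its members would point to both $X$ and $V\setminus X$, which is impossible.

Starting at $t$, we obtain an infinite walk in a finite tree that never turns back, a contradiction. ∎

*Proof of Proposition 7.* Root $T$ and $U$ at the positions $x,y$ of Lemma 10, subdividing an edge if the position is a midpoint. We show that $U[T]$ is equivalent to $T$ and has smaller maximum congestion.

*The hypotheses of Lemma 3 hold.* For $u\ne x$, every wire of $B(u,y)\setminus\beta(u)$ belongs to $\beta(y)$ and lies inside $X_u$. Condition (a) gives $w(B(u,y))\le k+\theta$. Similarly, for $v\ne y$, condition (b) gives
$$w(B(x,v))\le2\theta+k/2\le\Lambda.$$

Now let $u\ne x$ and $v\ne y$, and suppose that $w(B(u,v))>k+\theta$. Then $X_u\cap Y_v$ touches weight more than $\theta$ in $\beta(v)$, so it lies in no small set by (S4). It has at least two vertices, because degrees are at most $2\theta$.

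Put $N=V\setminus(X_u\cup Y_v)$. Both $B(u,v)$ and $\partial N$ are contained in $\beta(u)\cup\beta(v)$. A wire belonging to both runs from $X_u\cap Y_v$ to $N$, and so belongs to both bags. Therefore
$$w(B(u,v))+f(N)\le\mathrm{con}(u)+\mathrm{con}(v)\le k+2\theta.$$
Thus $N$ is thin. Its complement is not small, so $N$ is small by (S2). This makes $(X_u,Y_v)$ blocking, contrary to (c).

Lemma 3 now makes $T$ equivalent to a row plan, and $U[T]$ equivalent to the corresponding column plan. Conditions (a) and (b) supply the remaining hypotheses of Lemma 5. Hence $T$ and $U[T]$ are equivalent.

*Every congestion of $U[T]$ is less than $k$.* The nodes of $U$, and the nodes of copies of $T$ carrying a single vertex, have congestion at most $2\theta<k$. So do all leaves. It remains to consider the copy of an internal node $u$ in the tree carrying a small label $P$. Its bag is contained in the union of $\partial P$ and the wires of $\beta(u)$ touching $P$. If $u$ is a core position, its congestion is less than $2\theta$ by (S4).

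Otherwise a thin edge separates $u$ from both $x$ and $t$. Let $W$ be the set carried by $u$ or by one of its children. Then $W$ lies in one branch at $t$. We claim that $f(P\cup W)\ge f(P)$.

If not, $P\cup W$ is thin and overloads the leaf $P$ of $U$. By Lemma 9 it is not small, so its complement is small. But $P$ and $V\setminus(P\cup W)$ together touch every wire of $\beta(t)$, contrary to (S1).

Submodularity now gives $f(W\cap P)\le f(W)$. By (1), the copy of $u$ has congestion at most $\mathrm{con}(u)<k$. A refinement of $U[T]$ is therefore a better tree equivalent to $T$. This contradicts our assumption and proves the proposition. ∎

*Proof of Theorem 1.* We use induction on $n$. For $n=3$ there is only one contraction tree.

The least ceiling under which two given trees are equivalent depends continuously on the weights, as does the claimed bound. We may therefore assume that every pair of vertices is joined by one wire of positive weight, and that different sets of wires have different weights. Then the congestion of an internal node determines its three branches, and every contraction tree has a unique node of maximum congestion.

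Repeated use of Proposition 7 carries $T$ and $T'$ to optimal trees $T_1$ and $T_1'$ within the claimed ceiling. Each has a node of congestion $\mathrm{vc}(G)$, and these two nodes have the same branches.

For each such branch $Z$, merge $V\setminus Z$ into a single vertex. The resulting network has fewer than $n$ vertices, and $T_1,T_1'$ induce trees of vertex congestion at most $\mathrm{vc}(G)$ on it. These trees coincide if $|Z|\le2$. Otherwise, by induction, they are joined by rotations under the ceiling $\tfrac32\mathrm{vc}(G)$. Performing these rotations one branch at a time carries $T_1$ to $T_1'$. ∎

## 5 Extensions and generalizations

Open legs can be attached to one additional environment vertex, which serves as the root [10]. Theorem 1 then applies to the augmented network. An isolated environment vertex gives the same statement for rooted contraction trees of a closed network.

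Optimizers often score a tree by its total time $\tau(T)=\sum_u2^{\mathrm{con}(u)}$. Since $2^{\mathrm{vc}(T)}\le\tau(T)\le2n\,2^{\mathrm{vc}(T)}$, Theorem 1 has the following consequence.

**Corollary 11.** *Let $\tau^*$ be the minimum total time for a network of $n$ tensors without hyperedges. Any two contraction trees $T,T'$ are joined by rotations through trees of total time at most*
$$2n\sqrt{\tau^*}\,\max\{\tau(T),\tau(T')\}.$$

The theorems also determine the worst-case cooling constant for simulated annealing with uniformly proposed rotations and energy $\mathrm{vc}(T)$. The *depth* of a local minimum is the least rise in energy needed to reach a state of lower energy. Let $d^*$ be the greatest depth of a nonoptimal local minimum. Hajek [5] showed that, at temperatures $c/\ln(j+1)$ in step $j$ with $c>0$, the probability of being at an optimum tends to one if and only if $c\ge d^*$.

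By Theorem 1, $c=\mathrm{vc}(G)/2$ always suffices. For a grid with $b>a+3$, take a tree of least energy among those reachable from $T_{\rm row}$ below $b+a/2$, assuming $a>6$. By Theorem 2 its energy lies between $b$ and $b+3$, so
$$d^*\ge a/2-3\ge\tfrac12\mathrm{vc}(G)-\tfrac92.$$
Thus no smaller multiple of $\mathrm{vc}(G)$ suffices for all networks.

## 6 Conclusion

For networks without hyperedges, the worst barrier between contraction trees rises half the optimal vertex congestion above the worse endpoint. Several questions remain.

- Can the bound of Theorem 1 be met with polynomially many rotations?
- What is the sharp barrier for edge congestion, which measures the largest intermediate tensor?
- Does Theorem 1 extend to hyperedges? Both (1) and our proof of Lemma 5 use that every wire has two ends.
- For fixed $m$, Theorem 2 uses sufficiently long grids. How much do larger moves lower the barrier between two optimal trees?

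## A Exchanging rows and columns

*Proof of Lemma 5.* Let $r_i$ be the weight inside row $i$ and $c_j$ the weight inside column $j$, with respective sums $r$ and $c$. Let $d$ be the weight of all other wires. Thus $c+d\le k$ and $r+d\le2\theta$. Put
$$\rho=r+c+d-k-\theta.$$
A node respects the ceiling exactly when the wires inside its branches weigh at least $\rho$. We may assume $\rho>0$.

We have $\rho\le r-\theta$, with $r_i\le\theta$ and $r\le2\theta$. So any two rows have total weight at least $\rho$, and $r\ge2\rho$. Likewise,
$$\rho\le c-k+\theta\le c-k/2$$
gives the same conclusions for columns.

For bookkeeping, reduce the weights inside rows until each row weighs at most $\rho$ and the three weigh exactly $2\rho$. If some row exceeds $\rho$, reduce it to $\rho$ and the other two to a total of $\rho$. Otherwise scale all three. Do the same for columns. It suffices to keep reduced weight $\rho$ inside the branches of every node. From now on, all weights are reduced weights.

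These conditions are symmetric in rows and columns. We may therefore assume that the first column, $C_1$, is the heaviest of the six rows and columns. For every $i$,
$$r_i+c_1\ge(2\rho-2c_1)+c_1\ge\rho.$$
Let $m_i$ be the weight inside the $2\times2$ block avoiding row $i$ and column $1$. Every wire inside column $2$ or $3$ lies in one of these blocks, so
$$\sum_i(r_i+m_i)\ge2\rho+(2\rho-c_1)\ge3\rho.$$
Renumber the rows so that $r_1+m_1\ge\rho$. Then also $c_1+m_1\ge\rho$.

Write $R_i$ for row $i$, and $M$ for the block avoiding $R_1$ and $C_1$. A node *keeps* a set if that set lies in one of its branches. We have shown that a node respects the ceiling if it keeps two rows, two columns, or two of $R_1,C_1,M$.

Write $R_1=\{z\}\cup P$ and $R_i=\{q_i\}\cup M_i$ for $i=2,3$, where $C_1=\{z,q_2,q_3\}$. The row plan is admissible, since each internal node keeps two rows. Refine it according to these splittings. On the side opposite $R_1$, perform the rotations
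$$
\begin{aligned}
((q_2,M_2),(q_3,M_3))
&\to(q_3,((q_2,M_2),M_3))\\
&\to(q_3,(q_2,(M_2,M_3)))\\
&\to((q_2,q_3),(M_2,M_3)).
\end{aligned}
$$
The nodes created by the first rotation keep $R_1$ and $R_2$. Those created by the other two keep $R_1$ and $M$.

Put $Q=\{q_2,q_3\}$. The tree now pairs $z$ with $P$ and $Q$ with $M$. One more rotation pairs $z$ with $Q$ and $P$ with $M$. Its two new nodes keep, respectively, the last two columns, and $C_1$ and $M$.

The transposed sequence of three rotations carries the column plan to this same tree, except possibly for the arrangement inside $M$. Every node inside $M$ keeps $R_1$ and $C_1$, so that arrangement can be changed freely. ∎
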